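# How Much Power Does Clustering Cost? Sharp Limits for Selection from Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selection picks candidates with desirable unobserved outcomes while controlling the false discovery rate (FDR), and Lee and Ren (2025) extended it to data that come in groups. We ask how much power can be guaranteed in that setting. Power means the expected number of correct selections. Groups have a common size, and our limits are taken as this size and the number of calibration groups grow.

We fix the pooled law of scores and labels and let an adversary arrange the units into groups. For one test group, a score that ranks candidates by their null probability, and a null proportion above the level $\alpha$, we find the exact minimax power. We do so both over all procedures and over deterministic symmetric ones.

For any fixed number of test groups, a fraction $(3+\alpha)/4$ of the power available without clustering can be guaranteed, and no procedure can guarantee more. With two or more test groups, the procedures of Lee and Ren guarantee no positive fraction. Against a benchmark at any level $\beta\le\alpha$, the worst-case loss of deterministic symmetric procedures is exactly $4/(1-\alpha)$ times that of randomized ones. These limits are attained by *quorum rules* with finite-sample FDR control. The deterministic rule needs its score cutoff in advance.

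## 1 Introduction

Predictive models are now routinely used to shortlist compounds, patients or applicants before their outcomes are known. A shortlist is useful when it contains many good candidates and few bad ones. The second requirement is usually expressed as

$$
\mathrm{FDR}=\mathbb E\left[\frac{\#\{\text{selected units with undesirable outcomes}\}}{1\vee\#\{\text{selected units}\}}\right]\le\alpha .
$$

The ratio is called the false discovery proportion (FDP). For exchangeable data, conformal selection (Jin and Candès, 2023) meets this requirement with any predictive model, by applying the Benjamini–Hochberg (BH) procedure to conformal p-values.

### 1.1 The cost of hierarchical data

Candidates often arrive in groups, such as the patients of a hospital. Lee and Ren (2025) showed that BH can then lose FDR control. They restored it with two constructions of e-values, one random and one deterministic. In their experiments the first is nearly as powerful as BH and the second is somewhat less so. This raises two questions about the limits of any method.

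**Power.** Suppose the predictive model is equally accurate in two studies, but only one of them is clustered. How many correct selections can the clustering take away?

**Stability.** How many more are lost if the output must be free of randomness?

### 1.2 Our contributions

Unless stated otherwise, groups have a common size. The limits below hold as this size and the number of calibration groups grow.

- *Exact minimax power.* For one test group, a well-ordered score and a null proportion above $\alpha$, we compute the best power that can be guaranteed from the pooled law of scores and labels. There is one formula for all procedures and one for deterministic symmetric procedures (Corollary 1).
- *A sharp constant.* For every fixed number of test groups, the largest guaranteed fraction of the unclustered power is $(3+\alpha)/4$. The impossibility holds even for procedures that know the distribution. We also find the deterministic counterpart (Corollary 2).
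- *Procedures attaining the limits.* Quorum rules control the FDR in finite samples and attain these limits, with error terms free of the group size (Theorem 2). The deterministic rule takes a cutoff as input. With at least two test groups, the fraction retained by the procedures of Lee and Ren can be arbitrarily small (Proposition 1).

Section 2 sets up the problem and Section 3 gives two examples. Section 4 contains the main results, Section 5 treats extensions, and Section 6 concludes. Proofs are in the Appendix.

### 1.3 Notations

We write $a_+=\max(a,0)$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$, with $0/0=0$ and $\sup\varnothing=-\infty$. The level $\alpha\in(0,1)$ is fixed.

## 2 Problem setup

There are $K$ calibration groups and $M$ test groups, each with $N$ units, and $n=K+M$. A unit has a real score $S$, computed from its features by a fixed model. It also has a label $H$, equal to 1 if the unit is *null*, meaning that its outcome is undesirable. Small scores are promising. We observe all features and the calibration outcomes.

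A *population* is a fixed list of $n$ groups, outcomes included. It generates data by shuffling the groups, and the units within each group, uniformly at random. The last $M$ groups form the test set. These laws satisfy hierarchical exchangeability (Lee and Ren, 2025, Assumption 1). Conversely, conditioning on the unordered data shows that every hierarchically exchangeable law with group size $N$ is a mixture of them.

A procedure is *valid* if its FDR is at most $\alpha$ on every population. Its *yield* is the expected number of non-null units it selects, divided by $MN$.

We call a procedure *deterministic* if it uses no external randomness and is symmetric. Symmetry means that reordering the calibration groups, the test groups, or the units of a group only reorders the output. Without it, the order of the data could serve as a random seed. The hierarchical e-value procedure of Lee and Ren is deterministic in this sense.

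We also refer to the *two-level model*, in which groups have i.i.d. types and the units of a group are i.i.d. given its type.

### 2.1 The unclustered benchmark

For a law $P$ of $(S,H)$ and $t\in[-\infty,\infty]$, put

$$
r(t)=P(S\le t),\qquad v(t)=P(S\le t,\ H=1),\qquad g(t)=r(t)-v(t),\qquad \pi=g(\infty).
$$

The local false discovery rate is $\ell(s)=P(H=1\mid S=s)$, and $P$ is *well-ordered* if $\ell$ is nondecreasing. We use the distance

$$
d(P,P')=\sup_t\{|g(t)-g'(t)|+|v(t)-v'(t)|\}.
$$

The *pooled law* $\hat P$ of a population is the empirical law of its $nN$ units, with curves $\hat r,\hat v,\hat g$. It records the accuracy of the score and ignores the grouping.

Our benchmark is the yield of the best cutoff whose pooled FDP is at most $\beta$:

$$
b_\beta(P)=\sup\{\mathbb E\,g(T):\ \mathbb E\,v(T)\le\beta\,\mathbb E\,r(T)\}.
$$

The cutoff $T$ may be random, which allows ties to be split. For a well-ordered continuous score, this is the yield that conformal selection at level $\beta$ targets on large i.i.d. samples.

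### 2.2 Related work

The closest work is that of Lee and Ren (2025), which Sun et al. (2026) extend to hierarchical data streams. Nguyen and Fithian (2025) control the FDR under a dependency graph, which covers independent blocks. These papers construct valid procedures and compare their power empirically.

Optimal power has been studied for specified joint distributions. Heller and Rosset (2021) derive optimal rules by a Lagrangian argument, which we also use. Rabinovich et al. (2020) prove lower bounds on the errors of multiple testing procedures. For i.i.d. units, Nie and Wu (2023, Section 6.1) show that the optimal limiting yield is the least concave majorant of $\beta\mapsto b_\beta$. Here only the pooled law is fixed, and the dependence is chosen by an adversary. We know of no earlier solution of that problem.

Our procedures are assembled from familiar parts. A fixed cutoff with a minimum number of rejections is the point-mass case of the step-up rules of Blanchard and Roquain (2008). Randomizing that minimum is related to the U-eBH procedure of Xu and Ramdas (2023). Our calibration steps follow conformal risk control (Angelopoulos et al., 2024) and conformal e-values for bounded losses (see Bai and Jin, 2026). The objective $r-v/\alpha$, which appears below, is that of the support-line procedure of Soloff et al. (2024).

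## 3 Warm-up

### 3.1 Failure of leave-one-group-out thresholds

Both procedures of Lee and Ren give a nonzero e-value to a unit of test group $j$ only if its score is below

$$
T_j=\sup\left\{t:\ \frac{1+A(t)}{K+1}\cdot\frac{m}{1\vee\#\{\text{units of the other test groups with }S<t\}}\le\tilde\alpha\right\},
\tag{1}
$$

where $\tilde\alpha\in(0,1)$ is a tuning parameter. In the subsampling version, $m=MN$, and $A(t)$ counts the nulls with $S<t$ in a sample of one unit per calibration group. In the hierarchical version, $m=(M-1)N$, and $A(t)$ sums the within-group fractions of such nulls. The e-values are passed to e-BH (Wang and Ramdas, 2022) or to U-eBH. Neither selects a unit whose e-value is zero.

**Proposition 1.** *Let $M\ge2$. Let $P$ have finite support, with null mass at its smallest score and $0<\pi<1-\tilde\alpha$. There is a two-level model with marginal law $P$ on which both procedures, with either e-BH or U-eBH, have yield at most $(M-1)\pi^2+o(1)$ as $K,N\to\infty$.*

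There are such laws with $b_\alpha(P)=\pi$ and $\pi$ arbitrarily small, as the next example shows. So no choice of $\tilde\alpha$ guarantees a positive fraction of the benchmark.

### 3.2 Intuition behind the constant

Take $M=1$. The model flags a small fraction of the units, a share $\alpha$ of the flagged units are null, and all unflagged units are null. The benchmark selects every flagged unit and finds all the non-nulls.

Now gather half of the non-nulls into a few *pure* groups, which contain nothing else. Spread the remaining units evenly over the *ordinary* groups. The flagged units of an ordinary group have null share $2\alpha/(1+\alpha)$. The test group is almost always ordinary, so a valid procedure can select from an ordinary group with probability at most about $(1+\alpha)/2$. The fraction of non-nulls it finds is at most about

$$
\frac12+\frac12\cdot\frac{1+\alpha}2=\frac{3+\alpha}4 .
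$$

The non-nulls in pure groups are easy to find, but they no longer dilute the errors made elsewhere. The next section shows that no score distribution and no grouping is worse than this example.

## 4 Main results

### 4.1 Two functionals of the pooled law

Call $(p,\lambda)\in[0,1]\times[0,\infty)$ *feasible* for $P$ if

$$
\{g(t)-p\}_+\,\{r(t)-p\}\le\lambda\,v(t)\,(1-p)\qquad\text{for all }t.
\tag{2}
$$

The feasible set is closed and contains $(\pi,0)$. Define

$$
W_{\rm rand}(P,\alpha)=\min_{(p,\lambda)\text{ feasible}}(p+\alpha\lambda),
\qquad
W_{\rm det}(P,\alpha)=\sup_{t:\,v(t)<\alpha}\frac{\alpha r(t)-v(t)}{\alpha-v(t)} .
$$

In the first formula, $p$ will be the share of pure groups. The number $\lambda$ will bound the yield obtainable per unit of FDR in the ordinary groups. The second formula has a water-filling form.

**Lemma 1.** *Let $P$ be well-ordered with $\pi<1-\alpha$, and let $\gamma$ solve $\mathbb E\min\{\ell(S),\gamma\}=\alpha$. Then*

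$$
W_{\rm det}(P,\alpha)=1-\alpha/\gamma=\mathbb E\{1-\ell(S)/\gamma\}_+ .
$$

### 4.2 Limits on every procedure

**Theorem 1.** *Let $P$ be well-ordered with $\pi<1-\alpha$, and fix $M\ge1$ and $\varepsilon>0$. The following hold for all sufficiently large $K$ and $N$.*

*(a) There is a population with $d(\hat P,P)\le\varepsilon$ on which every procedure with $\mathrm{FDR}\le\alpha$ has yield at most*

$$
\{1+(M-1)\pi\}\,W_{\rm rand}(P,\alpha)+\varepsilon .
$$

*(b) If $(1-\pi)^M>\alpha$, there is a population with $d(\hat P,P)\le\varepsilon$ on which every deterministic procedure with $\mathrm{FDR}\le\alpha$ has yield at most*

$$
\{1+(M-1)\pi\}\,W_{\rm det}\big(P,\ \alpha/(1-\pi)^{M-1}\big)+\varepsilon .
$$

The theorem requires FDR control only on the population it constructs. It therefore covers procedures tailored to that population, and more calibration data cannot help.

**Remark 1.** For finitely supported $P$, the proof of (a) also gives the bound in a two-level model with marginal law exactly $P$. Part (b) uses a fixed population with tied scores. We do not claim it for i.i.d. groups, where a deterministic procedure can extract randomness from the data.

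**Remark 2.** For $M=1$, the proof of (b) also applies to BH with hierarchical conformal p-values. Although that method can violate the FDR, its worst-case yield is still at most $W_{\rm det}+\varepsilon$.

### 4.3 Selection with quorum rules

A *batch* is a set of $M$ groups. The *quorum rule* $(t,\rho)$, with $\rho\in(0,\infty]$, selects all units of a batch with $S\le t$, provided that they make up at least a fraction $\rho$ of the batch. Otherwise it selects nothing. For a distribution $\mu$ over quorum rules, let $y_b(\mu)$ and $f_b(\mu)$ be its yield and its expected FDP on batch $b$.

**Algorithm 1** (Randomized quorum).

1. Put $L=\lfloor K/(2M)\rfloor$. Draw disjoint calibration batches $1,\dots,2L$ uniformly at random. The test set is batch $0$.
2. For $j=1,\dots,L$, let $t_j$ be the lower $j/L$-quantile of the scores in these $2L+1$ batches. Let $\mathcal Q$ contain the empty rule and every $(t_j,\rho)$ such that $\rho>0$ is the fraction of scores at most $t_j$ in one of the batches.
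3. Choose a distribution $\mu$ on $\mathcal Q$ that maximizes $\sum_{b=1}^Ly_b(\mu)$ subject to $\sum_{b=1}^Lf_b(\mu)\le\alpha L$, with a fixed tie-breaking rule.
4. Apply a rule drawn from $\mu$ to the test set with probability $\min\{1,\ \alpha(L+1)/(1+\sum_{b=L+1}^{2L}f_b(\mu))\}$. Otherwise select nothing.

**Algorithm 2** (Deterministic quorum, with input cutoff $t$).

1. For each batch $J$ formed from the $n$ groups, let $R_J$ be the fraction of its units with $S\le t$. Let $V_J^{\rm cal}$ be the fraction of its units that are null calibration units with $S\le t$. Write $R^*$ for the value of $R_J$ at the test set.
2. If $R^*=0$, select nothing. Otherwise, with $J$ uniform over all batches, compute $\hat F=M/n+\mathbb E_J[V_J^{\rm cal}/R_J;\ R_J\ge R^*]$.
3. If $\hat F\le\alpha$, select all test units with $S\le t$. Otherwise select nothing.

Like the score, the cutoff in Algorithm 2 may be fitted on separate training groups.

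**Theorem 2.** *Let $M$ and $N$ be arbitrary.*

*(a) If $K\ge4M$, Algorithm 1 is valid. For a universal constant $C$, its yield on every population is at least*

$$
W_{\rm rand}(\hat P,\alpha)-\frac C\alpha\sqrt{\frac{\log L}L}.
$$

*(b) Algorithm 2 is deterministic and valid. Put $a=\alpha-M/n$. On every population with $\hat v(t)<a$ and $\hat g(t)\le1-\alpha$, its yield is at least*

$$
\frac{a\hat r(t)-\hat v(t)}{a-\hat v(t)} .
$$

This theorem does not need a well-ordered score.

### 4.4 The price of clustering

For one test group, the two theorems match at every well-ordered law with $\pi<1-\alpha$.

**Corollary 1.** *Let $M=1$, and let $P$ be well-ordered with $\pi<1-\alpha$. Then*

$$
\lim_{\varepsilon\downarrow0}\ \liminf_{K,N\to\infty}\ \sup_{\text{valid procedures}}\ \inf_{\text{populations}:\ d(\hat P,P)\le\varepsilon}\ \mathrm{yield}=W_{\rm rand}(P,\alpha).
$$

*If the supremum is restricted to deterministic procedures, the limit is $W_{\rm det}(P,\alpha)$. Both statements also hold with $\limsup$.*

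For example, let $\ell(S)$ be uniform on $[0,1]$ and $\alpha=0.1$. Then $b_\alpha=0.18$, $W_{\rm rand}\approx0.17$ and $W_{\rm det}\approx0.053$.

In the worst case over the pooled law, the theorems match for every $M$.

**Corollary 2.** *Let $0<\beta\le\alpha$ and $\theta=\dfrac{\beta(1-\alpha)}{\alpha(1-\beta)}$.*

*(a) For every $P$,*

$$
W_{\rm rand}(P,\alpha)\ge\Big\{1-\frac{(1-\alpha)\theta}4\Big\}\,b_\beta(P),
\qquad
W_{\rm det}(P,\alpha)\ge(1-\theta)\,b_\beta(P).
$$

*At $\beta=\alpha$ the first factor is $(3+\alpha)/4$. That bound remains true when $b_\alpha$ is replaced by the value at $\alpha$ of the least concave majorant of $\beta\mapsto b_\beta$ on $(0,1]$.*

*(b) Fix $M\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for all large $K$ and $N$, some population has $b_\beta(\hat P)\ge c$ and allows no valid procedure a yield above $\{1-(1-\alpha)\theta/4+\varepsilon\}\,b_\beta(\hat P)$. The same holds for deterministic procedures with the factor $1-\theta+\varepsilon$.*

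At $\alpha=0.1$, the best guaranteed fractions are as follows.

| Benchmark level $\beta$ | All procedures | Deterministic procedures |
|---|---|---|
| $0.1$ | 77.5% | 0% |
| $0.05$ | 89.3% | 52.6% |

## 5 Extensions

**Unequal group sizes.** In the two-level model, a small change to the e-values of Lee and Ren comes close to the optimal constants, for any group sizes and any $M$. Replace the threshold (1) by a fixed cutoff $t$. Let $v_k$ be the fraction of calibration group $k$ that is null with $S\le t$, and give each test unit the e-value

$$
e=\frac{(K+1)\,\mathbf 1\{S\le t\}}{1+\sum_{k\le K}v_k}.
$$

**Proposition 2.** *Consider a two-level model with marginal law $P$, whose group sizes are i.i.d. and independent of everything else. With these e-values, e-BH and U-eBH control the FDR conditionally on the test group sizes. The expected fractions of test units that they select correctly are at least, respectively,*

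$$
g(t)-\frac{v(t)+1/(K+1)}{\alpha}\qquad\text{and}\qquad g(t)-\frac{v(t)+1/(K+1)}{4\alpha}.
$$

If $v(t)=\alpha r(t)$ and $\alpha=0.1$, the second bound tends to 72.2% of $g(t)$ as $K\to\infty$.

**Data-dependent cutoffs.** Algorithm 1 chooses its cutoffs from the calibration data, and Algorithm 2 does not. The next result shows an obstacle: every deterministic procedure sometimes returns nothing when a safe cutoff exists.

**Proposition 3.** *Let $M=1$, $N\ge3$ and $\alpha_N=\alpha N/(N-1)<1$. For every $K$ and every valid deterministic procedure, there is a population with two properties. The procedure selects nothing with probability at least $1-\alpha_N$. Some fixed cutoff always selects a nonempty set and has FDR at most $\alpha_N/2$.*

## 6 Discussion

With enough calibration groups of a common size, clustering costs at most a fraction $(1-\alpha)/4$ of the correct selections, and this cost can be unavoidable. The tradeoff between stability and power that Lee and Ren observed also has an exact worst-case form.

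The hard populations concentrate many of the non-nulls in groups that seldom appear in the test set. Our results therefore do not conflict with experiments in which many test groups contribute selections. The constants refer to the expected *number* of correct selections. We make no claim about the expected proportion of each test set's non-nulls that is found.

Two questions remain. For $M>1$ and a given law $P$, our bounds are close when $M\pi$ is small, and we have not determined the exact value otherwise. We also do not know the best guarantee of a single deterministic procedure that must choose its own cutoff.

## Appendix: Technical proofs

### A.1 Proof of Proposition 1

Let each group be pure with probability $\pi$, in which case its units are drawn from $P(\cdot\mid H=0)$. Otherwise its units are drawn from $P(\cdot\mid H=1)$.

Fix a test group $j$, and condition on no other test group being pure. For any $t$ above the smallest score, $F_0=P(S<t\mid H=1)$ is positive. By the law of large numbers, $(1+A(t))/(K+1)\to(1-\pi)F_0$ in probability. Likewise, the count in (1) divided by $(M-1)N$ tends to $F_0$. The expression in (1) therefore has a limit of at least $1-\pi>\tilde\alpha$.

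Only finitely many sets $\{S<t\}$ occur. So, with probability tending to one, $T_j$ is at most the smallest score, and nothing in group $j$ is selected. Up to $o(1)$, the yield is thus at most the probability that group $j$ and another test group are both pure. This is at most $(M-1)\pi^2$. ∎

### A.2 Proof of Lemma 1

Since $\mathbb E\ell(S)=1-\pi>\alpha$, the solution $\gamma$ exists, is unique, and satisfies $P(\ell(S)>\gamma)>0$. Put $p=\mathbb E\{1-\ell(S)/\gamma\}_+=1-\alpha/\gamma$. For every $t$,

$$
p\ge\mathbb E[1-\ell(S)/\gamma;\ S\le t]=r(t)-v(t)(1-p)/\alpha .
$$

This rearranges to $\{\alpha-v(t)\}\,p\ge\alpha r(t)-v(t)$.

The set $\{s:\ell(s)<\gamma\}$ is a half-line or empty, so cutoffs attain or approach it. On this set equality holds, and the null mass is $\alpha-\gamma P(\ell(S)\ge\gamma)<\alpha$. ∎

### A.3 Proof of Theorem 1

**Step 1: reduction to finite support.** Choose finitely many points that cut the line into open intervals of probability at most $\varepsilon/2$. Round $S$ up to the next point, sending the last interval to one further point.

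The new law is well-ordered, has the same $\pi$, and is within $\varepsilon/2$ of $P$. Its pairs $(g(t),v(t))$ are among those of $P$, so neither functional increases. We may thus assume that $P$ has scores $s_1<\dots<s_k$, with non-null masses $g_i$ and null masses $v_i$, where $g_i/v_i\in[0,\infty]$ is nonincreasing.

**Step 2: two types of group.** Let the score be the only feature, and let the outcome be binary. Given numbers $z_i\in[0,g_i]$, put $p=\sum_i(g_i-z_i)\le\pi$.

- A pure group has non-null fraction $(g_i-z_i)/p$ at score $s_i$, and no nulls.
- An ordinary group has non-null fraction $z_i/(1-p)$ and null fraction $v_i/(1-p)$ at score $s_i$.

Round these fractions to adjacent multiples of $1/N$ summing to one, leaving zeros unchanged. Take $\lfloor pn\rfloor$ identical pure groups, and let the rest be identical ordinary groups. Then $\hat P\to P$ as $K,N\to\infty$.

Let $E$ be the event that all test groups are ordinary, so that $\mathbb P(E)\to(1-p)^M$. The yield earned outside $E$ is at most the expected non-null fraction there, which tends to

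$$
\pi-(1-p)^{M-1}(\pi-p)\le p\,\{1+(M-1)\pi\}.
\tag{3}
$$

Now condition on $E$, the observed data and the external randomness. The labels of test units with the same group and score are still uniformly shuffled. Suppose the procedure selects a share $a_i$ of the test units with score $s_i$. Put $z(a)=\sum_ia_iz_i$ and $v(a)=\sum_ia_iv_i$. The conditional yield and the conditional expected FDP are, respectively,

$$
(1+o(1))\,\frac{z(a)}{1-p}
\qquad\text{and}\qquad
(1+o(1))\,\frac{v(a)}{z(a)+v(a)},
\tag{4}
$$

uniformly in $a\in[0,1]^k$.

**Step 3: part (a).** Let $(p,\lambda)$ attain $W_{\rm rand}$. Then $p\le W_{\rm rand}\le\pi$. Put $\kappa=\lambda(1-p)$ and

$$
h(u)=\tfrac12\big\{\sqrt{u(u+4\kappa)}-u\big\},\qquad u\ge0 .
$$

This function is concave and nonnegative, hence nondecreasing. For $z\ge0$, we have $z(z+u)\le\kappa u$ if and only if $z\le h(u)$. Writing bars for partial sums, (2) gives $\bar g_i-p\le h(\bar v_i)$ for all $i$.

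We need $z(a)\le h(v(a))$ for every selection $a$, including those that are not cutoffs. We obtain this by a greedy truncation, as in the theory of polymatroids (Edmonds, 1970):

$$
\bar z_0=0,\qquad \bar z_i=\min\{\bar z_{i-1}+g_i,\ h(\bar v_i)\}.
$$

The increments satisfy $0\le z_i\le g_i$. By induction,

$$
\bar g_i-\bar z_i=\max\{\bar g_{i-1}-\bar z_{i-1},\ \bar g_i-h(\bar v_i)\}\le p .
$$

The indices with $v_i=0$ come first, and they have $z_i=0$. Over the remaining indices, $z_i/v_i$ is nonincreasing. Indeed, if $z_i=g_i$, then $z_{i+1}/v_{i+1}\le g_{i+1}/v_{i+1}\le z_i/v_i$. Otherwise $\bar z_i=h(\bar v_i)$, and concavity gives

$$
\frac{z_{i+1}}{v_{i+1}}\le\frac{h(\bar v_{i+1})-h(\bar v_i)}{v_{i+1}}\le\frac{h(\bar v_i)-h(\bar v_{i-1})}{v_i}\le\frac{z_i}{v_i}.
$$

For a given value of $v(a)$, the sum $z(a)$ is therefore largest when the scores are filled in order. That maximum is the linear interpolation of the points $(\bar v_i,\bar z_i)$, which lies below the concave function $h$. Hence $z(a)\le h(v(a))$ for all $a$.

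Finally, decrease the $z_i$ until $\sum_i(g_i-z_i)=p$. The inequality is preserved, and it says that

$$
\frac{z(a)}{1-p}\le\lambda\,\frac{v(a)}{z(a)+v(a)} .
$$

By (4), the yield earned on $E$ is at most $(1+o(1))\lambda\cdot\mathrm{FDR}\le\alpha\lambda+o(1)$. Adding (3) proves (a).

**Step 4: part (b).** Put $\alpha'=\alpha/(1-\pi)^{M-1}<1-\pi$ and $\ell_i=v_i/(g_i+v_i)$. Let $\gamma_0<1$ solve $\mathbb E\min\{\ell(S),\gamma_0\}=\alpha'$, and take $\gamma\in(\gamma_0,1)$. Define $z_i\in[0,g_i]$ by

$$
g_i-z_i=(g_i+v_i)(1-\ell_i/\gamma)_+ .
$$

Every score present in an ordinary group then has null share at least $\gamma-o(1)$. Also $\gamma(1-p)=\mathbb E\min\{\ell(S),\gamma\}>\alpha'$. Since $p\le\pi$, it follows that $\gamma(1-p)^M>\alpha$.

Throughout $E$, the observed data are the same up to reordering. A deterministic procedure therefore selects the same number of units throughout $E$. If this number were positive, (4) would give $\mathrm{FDR}\ge\gamma(1-p)^M-o(1)>\alpha$.

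So the procedure selects nothing on $E$, and (3) bounds its yield. By Lemma 1, $p\to W_{\rm det}(P,\alpha')$ as $\gamma\downarrow\gamma_0$. This proves (b). ∎

**The remarks.** For Remark 1, make each group pure independently with probability $p$, and draw its units i.i.d. from the corresponding fractions. Given the types and scores, the labels are independent. With probability $1-o(1)$, the score counts of each test group are $1+o(1)$ times their means. So (3) holds, (4) holds outside an event of vanishing probability, and Step 3 applies.

For Remark 2, the hierarchical p-value at score $t$ is $(1+\sum_{k\le K}v_k)/(K+1)\ge\hat v(t)$, with $v_k$ as in Section 5. Suppose that a fraction $R>0$ of an ordinary test group has $S\le t$. Step 4 gives $\hat v(t)\ge\{\gamma(1-p)-o(1)\}R>\alpha R$. Hence BH selects nothing on $E$.

### A.4 Two inequalities for quorum rules

In this subsection, $G,V\ge0$ are random variables with finitely many values and $R=G+V\le1$. Their means are $g$, $v$ and $r$.

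**Lemma 2.** *Let $\lambda\ge0$ and $p\in[0,1]$. Suppose that $\mathbb E[G-\lambda V/R;\ R\ge\rho]\le p$ for all $\rho\in(0,\infty]$. Then $(g-p)_+(r-p)\le\lambda v(1-p)$.*

*Proof.* If $v=0$, a small $\rho$ shows that $g\le p$. So let $v>0$, and suppose the conclusion fails. By continuity, there is $p'\in(p,g)$ with

$$
\lambda':=\frac{(g-p')(r-p')}{v(1-p')}\ge\lambda .
$$

Put $R_0=(r-p')/(1-p')\le1$ and $V_0=v/(1-p')$, so that $\lambda'=R_0(R_0-V_0)/V_0>0$. The function $\varphi(u)=u^2/(u+\lambda')$ is convex and increasing on $[0,\infty)$, and $\varphi(R_0)=V_0$. Let $\tau$ be its tangent line at $R_0$. Then $\tau(0)\le0<\tau(1)$. Define

$$
q(u)=\min\Big\{1,\ \frac{u}{(u+\lambda')\,\tau(1)}\Big\}.
$$

This is the distribution function of a random quorum in $(0,\infty]$. The hypothesis therefore gives $\mathbb E[q(R)(G-\lambda V/R)]\le p$.

On the other hand, for $u\in[0,1]$ we have $uq(u)=\min\{u,\varphi(u)/\tau(1)\}\ge\tau(u)/\tau(1)$. Hence

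$$
q(R)\Big(G-\frac{\lambda V}R\Big)\ge Rq(R)-Vq(R)\,\frac{R+\lambda'}R\ge\frac{\tau(R)-V}{\tau(1)} .
$$

The outer inequality also holds when $R=0$. Since $r=p'+(1-p')R_0$ and $\tau$ is affine, $\tau(r)=p'\tau(1)+v$. Taking expectations gives $p\ge p'$, a contradiction. ∎

**Lemma 3.** *For $\rho>0$, put $F(\rho)=\mathbb E[V/R;\ R\ge\rho]$. If $v<a$ and $g\le1-a$, then*

$$
w:=\mathbb E[G;\ R>0,\ F(R)\le a]\ge\frac{ar-v}{a-v}.
$$

*Proof.* If $F(R)\le a$ whenever $R>0$, then $w=g$, and the claim reduces to $v(1-a-g)\ge0$.

Otherwise, let $\rho$ be the largest value of $R$ with $F(\rho)>a$. Since $F$ is nonincreasing, $w=\mathbb E[G;R>\rho]$. Put $D=\mathbb E[V(1-\rho/R);\ R>\rho]\ge0$. Then

$$
v\ge\mathbb E[V;\ R\ge\rho]=\rho F(\rho)+D\ge a\rho+D .
$$

Using $R\le1$, we also have

$$
\begin{aligned}
r-w&=\mathbb E[R;\ R\le\rho]+\mathbb E[V;\ R>\rho]\\
&\le\rho\,\mathbb P(R\le\rho)+\rho\,\mathbb E[V/R;\ R>\rho]+D\\
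&=\rho\,\{1-\mathbb E[G/R;\ R>\rho]\}+D\ \le\ \rho(1-w)+D .
\end{aligned}
$$

Because $a\le1-g\le1-w$, these bounds give $a(r-w)\le(1-w)(a\rho+D)\le(1-w)v$. Rearranging proves the claim. ∎

### A.5 Proof of Theorem 2

**Part (a).** Condition on the unordered collection of the $2L+1$ batches. This fixes $\mathcal Q$, and the indices of the batches are uniformly shuffled. Call batches $1,\dots,L$ the tuning batches.

*Validity.* Given the tuning batches, $\mu$ is fixed and the other $L+1$ batches are exchangeable. Since $f_0(\mu)\le1$,

$$
\mathrm{FDR}\le\alpha\,\mathbb E\left[\frac{(L+1)f_0(\mu)}{f_0(\mu)+\sum_{b>L}f_b(\mu)}\right]\le\alpha .
$$

*Comparison with the best mixture.* Let $\bar y$ and $\bar f$ denote averages over all $2L+1$ batches. Let $\Gamma$ be the maximum of $\bar y(\nu)$ over distributions $\nu$ on $\mathcal Q$ with $\bar f(\nu)\le\alpha$.

Let $\Delta$ be the largest absolute difference between a tuning average and the corresponding overall average, over $y$, $f$ and all rules in $\mathcal Q$. Averages over the other $L+1$ batches also differ from the overall ones by at most $\Delta$. Hoeffding's bound on the moment generating function holds for sampling without replacement (Hoeffding, 1963, Theorem 4). It gives

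$$
\mathbb E\Delta\le\sqrt{\frac{\log(4|\mathcal Q|)}{2L}},\qquad |\mathcal Q|\le L(2L+1)+1 .
$$

Mix an optimal $\nu$, with weight $\alpha/(\alpha+\Delta)$, with the empty rule. The result satisfies the constraint in Step 3 of the algorithm. So $\mu$ has average yield at least $\Gamma-\Delta-\Delta/\alpha$ on the tuning batches.

On the other batches, its average yield is then at least $\Gamma-3\Delta-\Delta/\alpha$, and its average FDP is at most $\alpha+2\Delta$. The probability in Step 4 is thus at least $1-(2\Delta+1/L)/\alpha$. Altogether, the conditional yield is at least

$$
\Gamma-(6\,\mathbb E\Delta+1/L)/\alpha .
\tag{5}
$$

*A lower bound on $\Gamma$.* By linear programming duality, $\Gamma=p+\alpha\lambda$ for some $\lambda\ge0$, where $p=\max_{\mathcal Q}(\bar y-\lambda\bar f)\in[0,1]$. Let $g'$ and $v'$ be the pooled curves of the $2L+1$ batches. On these batches, every quorum rule with cutoff $t_j$ agrees with a rule in $\mathcal Q$. Apply Lemma 2 to a uniformly chosen batch. It shows that if $z=g'(t_j)-p>0$, then $v'(t_j)>0$ and

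$$
z+z^2/v'(t_j)\le\lambda(1-p).
\tag{6}
$$

The batches omit less than a share $1/L$ of the groups. Rounding a cutoff down to the quantile grid, with $t_0=-\infty$, loses mass at most $1/L$. So for every $t$ there is $j$ with

$$
g'(t_j)\ge\hat g(t)-2/L,\qquad v'(t_j)\le\hat v(t)/(1-1/L).
$$

Put $\tilde p=p+2/L$. If $\tilde p>1-L^{-1/2}$, then $W_{\rm rand}(\hat P,\alpha)\le1\le\Gamma+O(L^{-1/2})$. Otherwise $1-p\le(1+2L^{-1/2})(1-\tilde p)$, and (6) shows that the pair

$$
\Big(\tilde p,\ \lambda\,\frac{1+2L^{-1/2}}{1-1/L}\Big)
$$

is feasible for $\hat P$. Since $\alpha\lambda\le1$, we again have $W_{\rm rand}(\hat P,\alpha)\le\Gamma+O(L^{-1/2})$. Together with (5), this proves (a).

**Part (b).** Symmetry is immediate. Let $V_J$ be the fraction of batch $J$ that is null with $S\le t$, and let $V^*$ be its value at the test set. Put $F(\rho)=\mathbb E_J[V_J/R_J;\ R_J\ge\rho]$. This function depends only on the population.

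Each test group lies in $J$ with probability $M/n$, so $\mathbb E_J[V_J-V_J^{\rm cal}]=(M/n)V^*\le(M/n)R^*$. Consequently,

$$
F(R^*)\le\hat F\le F(R^*)+M/n .
$$

Let $\rho_0$ be the smallest positive value of $R_J$ with $F(\rho_0)\le\alpha$. If there is none, the algorithm never selects. Otherwise it selects only when $R^*\ge\rho_0$. The test set is a uniform batch, so $\mathrm{FDR}\le F(\rho_0)\le\alpha$.

Conversely, the algorithm selects whenever $R^*>0$ and $F(R^*)\le a$. The means of $R^*$ and $V^*$ are $\hat r(t)$ and $\hat v(t)$, so Lemma 3 gives the bound on the yield. ∎

### A.6 Proof of Corollary 1

Theorem 1 gives both upper bounds.

For the randomized lower bound, let $P_m\to P$. Optimal pairs for $P_m$ lie in $[0,1]\times[0,1/\alpha]$, and their limit points satisfy (2) for $P$. Thus $\liminf_mW_{\rm rand}(P_m,\alpha)\ge W_{\rm rand}(P,\alpha)$, and Theorem 2(a) applies.

For the deterministic lower bound, fix a cutoff with $v(t)<\alpha$ that nearly attains $W_{\rm det}(P,\alpha)$. For small $\varepsilon$ and large $K$, the conditions of Theorem 2(b) hold. Its bound is continuous in $(a,\hat r(t),\hat v(t))$. ∎

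### A.7 Proof of Corollary 2

**Part (a).** Fix $t$, and drop it from the notation. Let $(p,\lambda)$ be feasible and put $z=g-p$. If $z>0$, then $v>0$ and $\lambda\ge z+z^2/v$. Hence

$$
p+\alpha\lambda\ge g-(1-\alpha)z+\frac{\alpha z^2}v\ge g-\frac{(1-\alpha)^2}{4\alpha}\,v .
\tag{7}
$$

The outer inequality is immediate when $z\le0$. Directly from its definition,

$$
W_{\rm det}(P,\alpha)\ge r-\frac v\alpha=g-\frac{1-\alpha}\alpha\,v .
$$

Both bounds are linear in $(g,v)$. Averaging them over a cutoff $T$ with $\mathbb Ev(T)\le\frac\beta{1-\beta}\mathbb Eg(T)$ proves the two inequalities.

The function $W_{\rm rand}(P,\cdot)$ is a minimum of affine functions, so it is concave. For any random level $B\in(0,1]$ with mean $\alpha$,

$$
W_{\rm rand}(P,\alpha)\ge\mathbb E\Big[\frac{3+B}4\,b_B\Big]\ge\frac{3+\alpha}4\,\mathbb E\,b_B .
$$

The last step holds because both factors are nondecreasing in $B$. The supremum of $\mathbb E\,b_B$ is the concave majorant at $\alpha$.

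**Part (b).** Fix $\beta'\in(0,\beta)$, and let $\theta'$ be the corresponding value of $\theta$. Let $S=1$ with probability $\eta$ and $S=2$ otherwise, with $\ell(1)=\beta'$ and $\ell(2)=1$. Then $\pi=\eta(1-\beta')$. Write $v=\eta\beta'$.

Take $z=(1-\alpha)v/(2\alpha)\le\pi$, $p=\pi-z$ and $\lambda=(z+z^2/v)/(1-p)$. This pair satisfies (2) with equality at $t=1$. It also satisfies (2) at $t=2$, where $g$ is the same and $v$ is larger. As $\eta\to0$ with $M$ fixed, the computation in (7) and the definition of $W_{\rm det}$ give

$$
\frac{W_{\rm rand}(P,\alpha)}\pi\le1-\frac{(1-\alpha)\theta'}4+O(\eta),
\qquad
\frac{W_{\rm det}\big(P,\alpha/(1-\pi)^{M-1}\big)}\pi=1-\theta'+O(\eta).
$$

Also $1+(M-1)\pi=1+O(\eta)$.

Choose $\beta'$ close to $\beta$, and then $\eta$ small. Apply Theorem 1 with a tolerance $\delta$ much smaller than $\eta(\beta-\beta')$ and $\varepsilon\pi$. On the resulting populations, the cutoff $1$ has pooled FDP below $\beta$, so $b_\beta(\hat P)\ge\pi-\delta$. Both claims follow, with $c=\pi/2$. ∎

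### A.8 Proof of Proposition 2

Let $R$ be the fraction of test units with $S\le t$, and $V$ the fraction that are null with $S\le t$. Put

$$
\rho=\frac{1+\sum_{k\le K}v_k}{\alpha(K+1)}.
$$

Then e-BH selects the units with $S\le t$ when $R\ge\rho$. U-eBH divides the e-values by an independent uniform variable $U$, so it selects them when $R\ge U\rho$.

In both cases, the expected FDP given all the data is at most $V/\rho$. Given the test sizes, $V$ has mean $v(t)$ and is independent of $\rho$. With $v_0$ an independent copy of $v_1$,

$$
v(t)\,\mathbb E[1/\rho]=\mathbb E[v_0/\rho]\le\alpha\,\mathbb E\left[\frac{(K+1)v_0}{v_0+\dots+v_K}\right]\le\alpha .
$$

The fraction of test units that have $S\le t$ and are not selected is at most $\rho$ for e-BH. For U-eBH its conditional mean is $R(1-R/\rho)_+\le\rho/4$. Finally, $\mathbb E[R-V]=g(t)$ and $\mathbb E\rho\le\{v(t)+1/(K+1)\}/\alpha$. ∎

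### A.9 Proof of Proposition 3

Give every group one unit of score 1 and $N-1$ units of score 2. A *clean* group has no nulls. In a group of *type* $s\in\{1,2\}$, exactly the units of score $s$ are null. Put $B=\lfloor\alpha_Nn\rfloor+1\le n$.

For $0\le i\le B-1$, let $D_i$ be the output when the calibration set has $i$ groups of type 1, has $B-1-i$ groups of type 2, and is otherwise clean. By symmetry, $D_i$ contains all or none of the units of score 2.

Suppose that no $D_i$ is empty. Let $i$ be the first index for which $D_i$ contains the units of score 2, with $i=B$ if there is none. Consider the population with $i$ groups of type 1, $B-i$ groups of type 2, and the rest clean.

- A test group of type 1 leads to $D_{i-1}$, which consists of its null unit. The FDP is 1.
- A test group of type 2 leads to $D_i$. The FDP is at least $(N-1)/N$.

So $\mathrm{FDR}\ge\frac Bn\cdot\frac{N-1}N>\alpha$, a contradiction.

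Hence some $D_i$ is empty. Take the population with $i$ groups of type 1, $B-1-i$ groups of type 2, and the rest clean. Nothing is selected when the test group is clean, which has probability at least $1-\alpha_N$. The cutoffs 1 and 2 have FDR

$$
\frac in\qquad\text{and}\qquad\frac{i+(N-1)(B-1-i)}{Nn},
$$

respectively. The first is at most $(B-1)/(2n)$ if $i\le(B-1)/2$, and the second is at most $(B-1)/(2n)$ otherwise. Since $(B-1)/n\le\alpha_N$, the claim follows. ∎
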